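# Geometric Constraints That Never Need a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a continuous convex function is minimized over a closed convex subset $C$ of a Banach space subject to a linear equation $Ax=b$, exact Lagrange multipliers may fail to exist. We ask for which sets $C$ they always exist. If all bounded operators $A$ are allowed, these are the finite dimensional locally polyhedral sets. If $A$ is required to be surjective, the locally polyhedral sets of finite codimension are added. For finitely many scalar equations, we show that a set with closed affine hull has the property if and only if it is locally polyhedral. In particular, every closed pointed generating cone in an infinite dimensional space carries a solvable linear program with one equation and no multiplier. Without a closed affine hull, nonpolyhedral examples exist in every infinite dimensional space. We characterize them through their cones of feasible directions, and show that every compact convex set is a section of a compact example in a larger space.

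**Key words:** constraint qualifications, Lagrange multipliers, strong CHIP, conic optimization, polyhedral Banach spaces.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. We study the model problem

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to } x\in C,\ \ Ax=b,$$

where $f:X\to\mathbb R$ is continuous and convex, and $A$ is a bounded linear operator into a Banach space $Z$. Under a constraint qualification, every minimizer $a$ satisfies the multiplier rule

$$0\in\partial f(a)+\lambda A+N_C(a)\quad\text{for some }\lambda\in Z'. \tag{1.1}$$

Jeyakumar, Wu, Lee and Dinh [12] showed that, in reflexive spaces, the qualification can be dropped if (1.1) is replaced by a limiting condition on sequences of multipliers and $\varepsilon$-subgradients. They point to the geometric constraint $x\in C$, whose interior may be empty, as a main reason why qualifications fail. This suggests a question: *for which sets $C$ are the sequences never needed?* We keep $f$ continuous, since otherwise $\partial f(a)$ may be empty whatever $C$ is [12, Example 3.1].

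Most earlier work concerns a given constraint system. It offers qualifications, such as the quasi relative interior condition [5] and the strong conical hull intersection property (strong CHIP) [7], or approximate substitutes for (1.1) [4, 12, 18, 19]. Interiority conditions are known to be necessary, in a suitable sense, for the sum rule [9] and for box constraints in Lebesgue spaces [20]. In finite dimensions our question is answered by the characterizations of polyhedra due to Mirkil [17] and Klee [13]. In infinite dimensions, generalized polyhedra are known to need no qualification for finitely many linear constraints [3, 16]. We know of no converse for general sets.

We answer the question in arbitrary Banach spaces. Say that $C$ is *polyhedral near* $a$ if, in a neighborhood of $a$, it is cut out of a closed affine subspace by finitely many continuous affine inequalities. The rule (1.1) holds at $a$ for all $f$ and all $A$ exactly when $C$ is finite dimensional and polyhedral near $a$. It holds for all $f$ and all surjective $A$ exactly when $C$ is polyhedral near $a$ and has finite dimension or finite codimension.

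The main case is $Z=\mathbb R^m$, the setting of constrained interpolation. Here we prove that $C$ is polyhedral near $a$ if and only if its affine hull is closed and the rule holds for all such problems at all points near $a$. Thus a set that is not locally polyhedral can be exempt from qualifications *only if* its relative interior is empty. Such sets exist. We reduce their description to that of the bounded sets whose finite dimensional linear images are polytopes, which are dual to the polyhedral spaces of [10, 14]. This is a reduction and not a list: we show that every compact convex set occurs as a section of one of them.

Section 2 expresses the multiplier rule through planar images of a cone and proves an interiority lemma for cones whose planar images are closed. Section 3 gives the characterizations and the examples, and ends with consequences for conic problems.

## 2. Preliminaries

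All spaces are real, all linear maps are continuous, and all cones are convex and contain $0$. The dual of $X$ is $X'$. For $E\subset X$ we write $E^+$ for the dual cone and $E^\perp$ for the annihilator. For $W\subset X'$ we write $W_\perp$ for its annihilator in $X$.

The *cone of feasible directions* at $a\in C$ is $D_C(a)=\bigcup_{t\geqslant0}t(C-a)$, so that $N_C(a)=-D_C(a)^+$. The subspace $M_C=D_C(a)-D_C(a)$ does not depend on $a$, and $\operatorname{aff}C=a+M_C$.

A *generalized polyhedral cone* has the form

$$G=\{d\in M: u_i(d)\geqslant0,\ i=1,\dots,k\},$$

where $M$ is a closed subspace and $u_i\in X'$. It is the sum of the closed subspace $G\cap(-G)$ and a finitely generated cone. Hence its span is closed and its finite dimensional linear images are polyhedral. The set $C$ is polyhedral near $a$ when it coincides near $a$ with $a+G$ for such a cone, and then $D_C(a)=G$. It is *locally polyhedral* if this holds at each of its points.

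A set $B\subset X$ has *polytopal images* if $T(B)$ is a polytope, possibly empty, for every linear $T:X\to\mathbb R^m$ and every $m$.

We use three classical results.

**PROPOSITION 2.1** (Mirkil [17]; see also [13]). *A closed cone in $\mathbb R^m$ whose images under all linear maps into $\mathbb R^2$ are closed is polyhedral.*

**PROPOSITION 2.2** (Lindenstrauss [15]). *Let $V$ be a Banach space. If the unit ball of every finite dimensional subspace of $V'$ is a polytope, then $V$ is finite dimensional.*

**PROPOSITION 2.3** (Bishop–Phelps [2]). *The support points of a closed convex subset of a Banach space are dense in its boundary.*

Fix $a\in C$ and $A$, and put $b=Aa$ and $D=D_C(a)$. Since $f$ is continuous, $a$ solves (P) if and only if $\partial f(a)$ meets $(D\cap\ker A)^+$. The rule (1.1) says that $\partial f(a)$ meets $D^++A^*Z'$. Therefore (1.1) holds for all continuous convex $f$ minimized at $a$ if and only if it holds for all linear ones, and this happens if and only if

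$$(D\cap\ker A)^+=D^++A^*Z'. \tag{2.1}$$

If $A$ is surjective or has finite rank, then $A^*Z'=(\ker A)^\perp$ and (2.1) is the strong CHIP of [7].

We call $C$ *qualification-free at* $a$ if (2.1) holds for every $A:X\to\mathbb R^m$ and every $m$. We call it *qualification-free* if this is so at every $a\in C$. The first lemma is essentially finite dimensional.

**LEMMA 2.1.** *For $a\in C$ and $D=D_C(a)$, the following are equivalent:*

1. *$C$ is qualification-free at $a$;*
2. *(2.1) holds for every $A:X\to\mathbb R$;*
3. *$T(D)$ is closed for every linear $T:X\to\mathbb R^2$;*
4. *$T(D)$ is polyhedral for every linear $T:X\to\mathbb R^m$ and every $m$.*

*Proof.* Clearly (1) implies (2).

[(2)$\Rightarrow$(3)] Let $K=T(D)$ and suppose that $y\in\operatorname{cl}K\setminus K$. Choose linear forms $h,c$ on $\mathbb R^2$ with $\ker h=\mathbb Ry$ and $c(y)<0$. Since $K\cap\ker h\subset-\mathbb R_+y$, we have $cT\in(D\cap\ker hT)^+$. By (2), there is $\lambda$ with $c-\lambda h\geqslant0$ on $K$, hence on $\operatorname{cl}K$. Evaluation at $y$ gives a contradiction.

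[(3)$\Rightarrow$(4)] Let $K=T(D)\subset\mathbb R^m$. By (3), $K$ and $\operatorname{cl}K$ have the same planar images, and these are closed. So $\operatorname{cl}K$ is polyhedral by Proposition 2.1.

Let $F=\operatorname{cl}K\cap\ker h$ be a face, where $h\geqslant0$ on $K$. If $K\cap F$ were not dense in $F$, some linear form $c$ would be nonnegative on $K\cap F$ and negative at a point $y\in F$. Then $(0,c(y))$ would lie in $(h,c)(\operatorname{cl}K)$ but not in $(h,c)(K)$, which is impossible. Hence $K$ contains the relative interior of every face, and $K=\operatorname{cl}K$.

[(4)$\Rightarrow$(1)] Let $u\in(D\cap\ker A)^+$. The cone $(A,u)(D)\subset\mathbb R^m\times\mathbb R$ is polyhedral and does not contain $(0,-1)$. Farkas' lemma gives $\lambda$ with $u-\lambda A\in D^+$. □

By (4) and the Hahn–Banach theorem, the property is unchanged if $X$ is replaced by a closed subspace containing $C$.

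The next lemma will be applied both to $D$ and to $D^+$.

**LEMMA 2.2.** *Let $Y$ be a Banach space and let $K\subset Y'$ be a cone such that $\{(k(y_1),k(y_2)):k\in K\}$ is closed for all $y_1,y_2\in Y$. Put*

$$K_+=\{y\in Y:k(y)\geqslant0\ \ \forall k\in K\},\qquad K_u=\{k\in K:k(u)=0\}.$$

*Then there is $u\in K_+$ such that $K_+$ lies in the closed subspace $W=(K_u)_\perp$ and $u$ is an interior point of $K_+$ relative to $W$. In particular, $K_+-K_+=W$.*

*Proof.* Let $u\in K_+$ and $y\in(K_u)_\perp$. The closed planar cone $\{(k(u),k(y)):k\in K\}$ lies in the right half-plane and meets the vertical axis only at $0$. By compactness of its unit vectors, there is $t>0$ such that

$$|k(y)|\leqslant t\,k(u)\quad\forall k\in K. \tag{2.2}$$

Suppose that no $u\in K_+$ satisfies $K_+\subset(K_u)_\perp$. Starting with $u_1=0$ and applying this to $u_1+\dots+u_n$, we obtain $u_j\in K_+$ with $\|u_j\|\leqslant1$ and $k_n\in K$ such that

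$$k_n(u_j)=0\ \ (j\leqslant n),\qquad k_n(u_{n+1})>0.$$

Set $u=\sum4^{-j}u_j$ and $y=\sum2^{-j}u_j$. Every $k\in K_u$ vanishes at all $u_j$, so $y\in(K_u)_\perp$. However, $k_n(y)\geqslant2^{n+1}k_n(u)>0$ for all $n$, contrary to (2.2).

So there is $u\in K_+$ with $K_+\subset W=(K_u)_\perp$. By (2.2), the closed convex symmetric set $\{y\in W:u\pm y\in K_+\}$ is absorbing in $W$. By Baire's theorem it is a neighborhood of $0$ in $W$. □

**LEMMA 2.3.** *Suppose that $C$ is qualification-free at $a$ and that $M_C$ is closed. Let $L$ be a closed subspace of finite codimension in $M_C$. If $C$ contains a neighborhood of $a$ in $a+L$, then $C$ is polyhedral near $a$.*

*Proof.* Let $\pi:M_C\to M_C/L$ be the quotient map. By Lemma 2.1, $\pi(D_C(a))$ is generated by finitely many vectors $\pi(c_i-a)$ with $c_i\in C$. So $G=\pi^{-1}(\pi(D_C(a)))$ is a generalized polyhedral cone containing $C-a$.

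By Carathéodory's theorem, there is $\kappa$ such that each $d\in G$ can be written as

$$d=l+\sum t_i(c_i-a),\qquad l\in L,\quad t_i\geqslant0,\quad \tau:=\sum t_i\leqslant\kappa\|d\|.$$

Then $\|l\|=O(\|d\|)$. For small $d$ we have $\tau<1$ and $a+l/(1-\tau)\in C$, and so

$$a+d=(1-\tau)\Big(a+\frac{l}{1-\tau}\Big)+\sum t_ic_i\in C.\qquad\square$$

## 3. Qualification-Free Constraint Sets

We first characterize the property at a single point, with no assumption on $C$ beyond closedness and convexity.

**THEOREM 3.1.** *Let $a\in C$ and $D=D_C(a)$. Then $C$ is qualification-free at $a$ if and only if there are a closed subspace $L$ of $X$ and $u\in L^\perp$ such that*

1. *$D\cap L$ is dense in $L$;*
2. *$\operatorname{dist}(d,L)\leqslant u(d)$ for all $d\in D$;*
3. *the image of $B=\{d\in D:u(d)=1\}$ under the quotient map $\pi:X\to X/L$ has polytopal images.*

*In this case $N_C(a)$ spans $L^\perp$ and has nonempty interior in it. In particular, $L=N_C(a)_\perp$.*

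*Proof.* [$\Longrightarrow$] By Lemma 2.1, we may apply Lemma 2.2 with $Y=X'$ and $K=D\subset X''$. We obtain $u\in D^+$ such that $D^+\subset W=(D\cap\ker u)^\perp$. After rescaling $u$, we have $u+h\in D^+$ for all $h\in W$ with $\|h\|\leqslant1$.

Let $L$ be the closed span of $D\cap\ker u$, so that $W=L^\perp$. For $d\in D$,

$$\operatorname{dist}(d,L)=\sup\{-h(d):h\in W,\ \|h\|\leqslant1\}\leqslant u(d),$$

which is (2). Next, $D\cap L=D\cap\ker u$, and (2.1) with $A=u$ gives

$$(D\cap L)^+=D^++\mathbb Ru\subset L^\perp.$$

The bipolar theorem yields (1). Finally, let $T:X/L\to\mathbb R^m$ be linear. The set $\{1\}\times T(\pi B)$ is a hyperplane section of the polyhedral cone $(u,T\pi)(D)$, and it is bounded by (2). This proves (3).

[$\Longleftarrow$] Let $T:X\to\mathbb R^m$ be linear. By (1), $T(D\cap L)$ is a dense convex subset of the subspace $T(L)$, so it equals $T(L)$. Hence $T(D)+T(L)=T(D)$.

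Let $\rho:\mathbb R^m\to\mathbb R^m/T(L)$ be the quotient map. The map $\rho T$ factors through $\pi$. By (2), $D$ is the union of $D\cap L$ and the cone generated by $B$. Thus $\rho T(D)$ is generated by the polytope $\rho T(B)$, and $T(D)=\rho^{-1}(\rho T(D))$ is polyhedral. Now apply Lemma 2.1.

For the last assertion, (1) gives $D^+\subset L^\perp$, and (2) shows that $D^+$ contains the unit ball of $L^\perp$ translated by $u$. □

**COROLLARY 3.1.** *If $C$ is qualification-free at $a$ and $\operatorname{aff}C$ is closed, then $L=N_C(a)_\perp$ is a subspace of finite codimension in $M_C$.*

*Proof.* By Theorem 3.1, $L\subset M_C$, and the Banach space $V=M_C/L$ is spanned by the bounded set $\pi B$. We may assume $V\neq\{0\}$. By Baire's theorem, the closed absolutely convex hull of $\pi B$ is the unit ball of an equivalent norm on $V$. The dual norm is $\|h\|=\sup_{\pi B}|h|$.

Let $h_1,\dots,h_m\in V'$. Then $\|\sum t_ih_i\|$ is the maximum of $|\langle t,v\rangle|$ over the finitely many vertices $v$ of $(h_1,\dots,h_m)(\pi B)$. So the unit ball of every finite dimensional subspace of $V'$ is a polytope, and Proposition 2.2 applies. □

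We can now prove the main result for finitely many equations.

**THEOREM 3.2.** *Let $a\in C$. Then $C$ is polyhedral near $a$ if and only if $\operatorname{aff}C$ is closed and $C$ is qualification-free at all of its points in some neighborhood of $a$. In particular, a closed convex set with closed affine hull is qualification-free if and only if it is locally polyhedral.*

*Proof.* [$\Longrightarrow$] Let $C$ coincide with $a+G$ near $a$. Then $M_C=G-G$ is closed. For $x\in C$ near $a$, we have $D_C(x)=G+\mathbb R(x-a)$, whose finite dimensional images are polyhedral. Apply Lemma 2.1.

[$\Longleftarrow$] After a translation we may assume that $X=M_C$. Let $U$ be an open ball centered at $a$ such that $C$ is qualification-free on $C\cap U$. For $x\in C\cap U$, put

$$L_x=N_C(x)_\perp,\qquad F_x=C\cap(x+L_x).$$

By Corollary 3.1, $L_x$ has finite codimension. By Theorem 3.1, the cone generated by $F_x-x$ is dense in $L_x$. If $y\in F_x\cap U$, then every element of $N_C(x)$ vanishes at $y-x$. Consequently,

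$$N_C(x)\subset N_C(y),\qquad L_y\subset L_x,\qquad F_y\subset F_x. \tag{3.1}$$

Call $x\in C\cap U$ *thin* if $F_x$ has empty interior in $x+L_x$. We claim that, if $x$ is thin, there are thin points $y\in F_x$ arbitrarily close to $x$ with $L_y\neq L_x$.

Indeed, $x$ is a boundary point of $F_x$ in $x+L_x$. By Proposition 2.3 and the Hahn–Banach theorem, there are $y\in F_x\cap U$, as close to $x$ as we wish, and $\varphi\in X'\setminus L_x^\perp$ such that $\varphi\geqslant0$ on $F_x-y$. Thus $\varphi\in(D_C(y)\cap L_x)^+$. Since $C$ is qualification-free at $y$ and $L_x$ has finite codimension,

$$\varphi\in D_C(y)^++L_x^\perp\subset L_y^\perp.$$

Hence $L_y\neq L_x$.

Suppose that $y$ is not thin. Then $F_y$ contains a nonempty relatively open subset $O$ of $y+L_y$. The span of $F_x-y$ is dense in $L_x$, and $L_x/L_y$ is finite dimensional. So there are $z_1,\dots,z_k\in F_x$ such that the vectors $z_i-y$ form a basis of $L_x$ modulo $L_y$. The convex hull of $O\cup\{z_1,\dots,z_k\}$ lies in $F_x$ and has nonempty interior in $x+L_x$. This contradicts the thinness of $x$ and proves the claim.

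Now suppose that $a$ is thin. The claim gives thin points $x_0=a,x_1,x_2,\dots$ with

$$x_{n+1}\in F_{x_n},\qquad L_{x_{n+1}}\subsetneq L_{x_n}.$$

We choose the steps so short that $x_n$ converges to a point $z\in U$. The sets $F_{x_n}$ are closed and decreasing, so $z$ belongs to all of them. By (3.1), $L_z\subset\bigcap_nL_{x_n}$. Thus $L_z$ has infinite codimension, a contradiction.

Therefore $F_a$ has nonempty interior in $a+L_a$. The point $a$ belongs to this interior, since a supporting functional at $a$ would contradict the density of $D_C(a)\cap L_a$ in $L_a$. Lemma 2.3 completes the proof. □

*Remark 3.1.* The hypothesis at nearby points cannot be omitted. If $C=\ell_2^+$ and all coordinates of $a$ are positive, then $D_C(a)$ is dense, so $C$ is qualification-free at $a$. It is not polyhedral near $a$.

*Remark 3.2.* Suppose that $C$ is not qualification-free at $a$. By Lemma 2.1, (1.1) fails for a problem with a linear objective $f$ and one scalar equation. For this problem, every sequence of multipliers as in [12] is unbounded, and in fact $|\lambda_n|\to\infty$. To see this, let $f+\lambda_nA+w_n\to0$ weak*, where $w_n$ is an $\varepsilon_n$-normal to $C$ at $a$ and $\varepsilon_n\to0$. A cluster point $\lambda$ of $(\lambda_n)$ would give $-f-\lambda A\in N_C(a)$.

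**COROLLARY 3.2.** *Let $X$ be reflexive, and let $C$ be bounded with closed affine hull. Then $C$ is qualification-free if and only if it is a finite dimensional polytope.*

*Proof.* If $C$ is qualification-free, it is locally polyhedral. It has an extreme point $a$ by weak compactness. The generalized polyhedral cone $D_C(a)$ then contains no line, so it is finite dimensional. Thus $C$ is compact, and each of its points has a neighborhood containing at most one extreme point. So $C$ is a polytope. The converse is clear. □

Reflexivity cannot be dropped here, since the unit ball of $c_0$ is locally polyhedral.

When $Z$ may be infinite dimensional, the answer needs neither an assumption on the affine hull nor information at nearby points.

**THEOREM 3.3.** *Let $a\in C$.*

1. *The rule (1.1) holds for every problem (P) with minimizer $a$ and surjective $A$ if and only if $C$ is polyhedral near $a$ and $M_C$ has finite dimension or finite codimension.*
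2. *The rule (1.1) holds for every problem (P) with minimizer $a$ if and only if $C$ is polyhedral near $a$ and $M_C$ has finite dimension.*

*Proof.* Write $D=D_C(a)$ and $M=M_C$.

(1) [$\Longrightarrow$] Taking quotient maps for $A$ in (2.1), we have

$$(D\cap E)^+=D^++E^\perp\quad\text{for every closed subspace }E. \tag{3.2}$$

In particular, $C$ is qualification-free at $a$.

The cone $D$ is closed. Indeed, if $d\in\operatorname{cl}D\setminus D$ and $E=\mathbb Rd$, then a functional that is negative at $d$ belongs to the left side of (3.2) but not to the right side.

For $\dim E\leqslant2$, (3.2) shows that the restrictions to $E$ of the elements of $D^+$ form a closed cone. So Lemma 2.2 applies with $Y=X$, $K=D^+$ and $K_+=D$. It shows that $M=D-D$ is closed.

By Corollary 3.1, $L=N_C(a)_\perp$ has finite codimension in $M$. Since $D$ is closed, Theorem 3.1 gives $L\subset D$. The closed convex set $(C-a)\cap L$ is therefore absorbing in $L$, and so it is a neighborhood of $0$ in $L$. By Lemma 2.3, $C$ is polyhedral near $a$.

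Suppose that $M$ has infinite dimension and infinite codimension. Choose a normalized basic sequence $(m_n)$ in $L$, and a bounded sequence $(z_n)$ in $X$ whose image in $X/M$ is a normalized basic sequence. If $\varepsilon_n>0$ tends to zero fast enough, then $(m_n+\varepsilon_nz_n)$ is basic [1, Chapter 1]. Let $E$ be its closed span. Passing to $X/M$ shows that $E\cap M=\{0\}$. So (3.2) gives

$$X'=D^++E^\perp\subset L^\perp+E^\perp.$$

Write $\varphi\in X'$ as $\varphi_0+\varphi_1$ with $\varphi_0\in L^\perp$ and $\varphi_1\in E^\perp$. Then $\varphi(m_n)=-\varepsilon_n\varphi_1(z_n)$. Hence $(m_n/\varepsilon_n)$ is weakly bounded, which is impossible.

[$\Longleftarrow$] Write $D=\{d\in M:u_i(d)\geqslant0,\ i\leqslant k\}$ and $E=\ker A$, and let $\varphi\in(D\cap E)^+$. Farkas' lemma on the vector space $M\cap E$ gives $t_i\geqslant0$ such that

$$\psi=\varphi-\sum t_iu_i\in(M\cap E)^\perp. \tag{3.3}$$

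Since $M$ has finite dimension or finite codimension, $M+E$ is closed. So $(M\cap E)^\perp=M^\perp+E^\perp$ by [6, Theorem 2.16]. This proves (2.1).

(2) [$\Longrightarrow$] By (1), $C$ is polyhedral near $a$. If $M$ is infinite dimensional, so is $L=D\cap(-D)$. Choose $m_n\in L$ and unit functionals $\varphi_n\in X'$ such that $\varphi_j(m_n)=0$ for $j\neq n$ and $\varphi_n(m_n)\neq0$. Define

$$Ax=(4^{-n}\varphi_n(x))_n\in\ell_2,\qquad\varphi=\sum2^{-n}\varphi_n.$$

Then $\varphi$ vanishes on $\ker A$. If $\varphi-\lambda A\in D^+$, this functional vanishes at each $m_n$. This forces $\lambda_n=2^n$, so $\lambda\notin\ell_2$ and (2.1) fails.

[$\Longleftarrow$] Obtain $\psi$ as in (3.3). On $M$ it has the form $\lambda A$ for a linear functional $\lambda$ on the finite dimensional space $A(M)$. Extend $\lambda$ to $Z$. Then $\varphi-\lambda A\in D^+$. □

The necessity proofs use only $Z=X/E$ and $Z=\ell_2$. So, for reflexive $X$, Theorem 3.3 remains true when $Z$ is required to be reflexive, as in [12].

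We return to finitely many equations and show that the closed affine hull in Theorem 3.2 is essential. By Lemma 2.1, a closed convex set with polytopal images is qualification-free. The following test is a version of the condition of Gleit and McGuigan [11] for polyhedral norms.

**LEMMA 3.1.** *Let $Q\subset X$ be nonempty, compact and convex, and let $C$ be the closed convex hull of $Q$ and a sequence $(v_n)$. Assume that $C$ is weakly compact and that*

1. *$\operatorname{dist}(Tv_n,T(Q))\to0$ for every linear $T:X\to\mathbb R^m$ and every $m$;*
2. *$\max_Ch>\max_Qh$ for every $h\in X'$ that is not constant on $C$.*

*Then $C$ has polytopal images.*

*Proof.* The set $T(C)$ is compact. By (1), it is the convex hull of the compact set $T(Q)\cup\{Tv_n:n\geqslant1\}$. We may assume that it is not a point. By (2), $T(Q)$ lies in the relative interior of $T(C)$. By (1), only finitely many $Tv_n$ lie on the relative boundary. These include all the extreme points. □

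**EXAMPLE 3.1.** Let $X=\ell_2$ and $C=\{x:\sum|x_n|\leqslant1\}$. Lemma 3.1, with $Q=\{0\}$ and the vectors $\pm e_n$, shows that $C$ is qualification-free, although its interior is empty. This is the dual form of Klee's observation that $c_0$ is polyhedral [14].

For instance, minimize a linear function $c$ over $C$ subject to $u(x)=\|u\|_\infty$, where $0\neq u\in\ell_2$. Every feasible point is a support point of $C$, so the qualification of [5] fails. Let $\gamma>0$ be the distance from $\|u\|_\infty$ to the other values $u(\pm e_n)$. Comparing values at the points $\pm e_n$ shows that every solution minimizes $c-\lambda u$ over all of $C$, for $\lambda=2\|c\|_\infty/\gamma$.

In contrast, $C\cap\ell_2^+$ is not qualification-free. Take $u=(4^{-n})$, $c=(-2^{-n})$ and the equation $u(x)=0$. The only feasible point is $0$. A multiplier would have to satisfy $-2^{-n}+\lambda4^{-n}\geqslant0$ for all $n$, which is impossible.

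**EXAMPLE 3.2.** Let $X$ be any infinite dimensional Banach space. Take a closed hyperplane $H$ through $0$, a point $e\notin H$, and a linearly independent sequence $x_n\to0$ in $H$. By Lemma 3.1, the closed convex hull $B$ of the vectors $\pm x_n$ has polytopal images. It is compact and infinite dimensional, so it is polyhedral near none of its points. The cone generated by $e+B$ is closed, pointed and infinite dimensional. Its finite dimensional images are polyhedral, so it too is qualification-free.

The next theorem shows how large this class is. The device of inflating finite nets is borrowed from polyhedral approximation of norms [8].

**THEOREM 3.4.** *For every nonempty compact convex set $Q\subset X$, there is a compact convex qualification-free set $C\subset X\times\ell_2$ such that $C\cap(X\times\{0\})=Q\times\{0\}$.*

*Proof.* Take a dense sequence $(p_j)$ in $Q$ and translate $Q$ so that $\sum_{j\geqslant1}2^{-j}p_j=0$. Then $0\in Q$, and each $\varphi\in X'$ either vanishes on $Q$ or has $\max_Q\varphi>0$.

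For each $k\geqslant1$, choose a finite $4^{-k}$-net $Q_k\subset Q$. List the pairs $(k,q)$ with $q\in Q_k$ as $(k_n,q_n)$, so that $k_n\to\infty$. Put

$$y_n=(1+2^{-k_n})q_n,\qquad v_n=(y_n,\,4^{-k_n}e_n),\qquad v_n'=(0,\,-4^{-k_n}e_n).$$

The distances from $v_n$ and $v_n'$ to $Q\times\{0\}$ tend to zero. So the set $\Gamma=(Q\times\{0\})\cup\{v_n,v_n':n\geqslant1\}$ is compact, and so is its closed convex hull $C$.

We check condition (2) of Lemma 3.1 for a functional $h=(\varphi,c)$ that is not constant on $C$. Let $\sigma=\max_Q\varphi$. If $\sigma>0$, then for each $k$ there is $n$ with

$$h(v_n)\geqslant(1+2^{-k})(\sigma-4^{-k}\|\varphi\|)-4^{-k}\|c\|,$$

and the right side exceeds $\sigma$ for large $k$. If $\varphi$ vanishes on $Q$, then some coordinate $c_n$ is nonzero, and one of $h(v_n),h(v_n')$ is positive. Thus $C$ has polytopal images and is qualification-free.

Now let $(x,0)\in C$. This point is the barycenter of a probability measure on $\Gamma$. Let $s_n$, $t_n$ and $r$ be the masses of $v_n$, $v_n'$ and $Q\times\{0\}$. The second component gives $s_n=t_n$ for all $n$. Hence, for some $q\in Q$,

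$$x=rq+\sum2s_n\frac{y_n}{2},\qquad r+\sum2s_n=1.$$

Since $0\in Q$, each $y_n/2$ belongs to $Q$. Therefore $x\in Q$. The reverse inclusion holds by construction. □

We finish with conic problems, beginning with the case where $C$ is a cone.

**COROLLARY 3.3.** *Let $C$ be a closed cone, let $L=C\cap(-C)$, and let $\pi:X\to X/L$ be the quotient map.*

1. *$C$ is qualification-free if and only if $\pi(C)$ is generated by a set with polytopal images.*
2. *If $C-C$ is closed, then $C$ is qualification-free if and only if it is a generalized polyhedral cone.*
3. *If $X$ is infinite dimensional, $L=\{0\}$ and $C-C=X$, then there are $c,u\in X'$ such that $\min\{c(x):x\in C,\ u(x)=0\}=0$, but $c+\lambda u\notin C^+$ for every $\lambda\in\mathbb R$.*

*Proof.* Since $D_C(a)=C+\mathbb Ra$, Lemma 2.1 shows that $C$ is qualification-free as soon as it is so at $0$.

Necessity in (1) follows from Theorem 3.1 at $a=0$, because $N_C(0)_\perp=L$. For sufficiency, let $T:X\to\mathbb R^m$ be linear. Then $T(C)+T(L)=T(C)$, and modulo $T(L)$ this cone is generated by a polytope. So $T(C)$ is polyhedral.

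Assertion (2) follows from Theorem 3.2. In (3), $C$ is not generalized polyhedral, since a pointed cone of that kind is finite dimensional. Apply (2) and Lemma 2.1. □

The same tools apply to the ordering cone $S$ in the constraint $-g(x)\in S$ of [12].

**COROLLARY 3.4.** *Let $S$ be a closed cone in a Banach space $Z$. Suppose that, whenever $g:\mathbb R^2\to Z$ and $c:\mathbb R^2\to\mathbb R$ are linear and $0$ minimizes $c(x)$ subject to $-g(x)\in S$, there is $\lambda\in S^+$ with $c+\lambda g=0$. Then $S$ has nonempty interior in its closed span. If, in addition, $Z$ is reflexive and $S$ is normal, then $S$ is finitely generated.*

*Proof.* The hypothesis says that $\{-\lambda g:\lambda\in S^+\}$ is the dual cone of the feasible set, so this cone is closed. Lemma 2.2, with $Y=Z$ and $K=S^+$, gives the first assertion.

If $Z$ is reflexive, Lemma 2.1 shows that $S^+$ is qualification-free at $0$, hence everywhere. If $S$ is also normal, then $S^+-S^+=Z'$ by Krein's theorem. Corollary 3.3 now gives $S^+=\{\lambda:\lambda(z_i)\geqslant0,\ i\leqslant k\}$ for some $z_1,\dots,z_k\in Z$. By the bipolar theorem, these vectors generate $S$. □
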